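# Hysteresis in the controlled hypergraph heat equation and its loss under clique expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation governed by the hypergraph $p$-Laplacian, with controlled values at some vertices, and its approximation by the $\ell^q$ clique expansion. Fukao, Ikeda and Uchida proved that this approximation converges on every fixed time interval. We ask what it describes when the horizon $T$ grows with $q$. We assume that the hypergraph is connected, $p>1$, the external force is constant, and the control is bounded and slowly varying. After an initial layer, and uniformly in time, the solution then follows the sweeping process of an explicit polytope of stationary states. This polytope moves with the control and has shrunk to a point by time $2^q$. For controls varying on the time scale $T$, we obtain a one-parameter family of hysteresis operators as limits. The limit is that of the original equation if $\log T=o(q)$, and it has no memory if $T\ge 2^q$. We identify the limit of the corresponding optimal control problem in every regime, and show that the condition $\log T=o(q)$ for its consistency cannot be weakened.

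## 1. Introduction

### 1.1. Hypergraph Laplacian and Clique Expansion

Let $G=(V,E,w)$ be a weighted hypergraph. Here $V=\{1,\dots,N\}$, each hyperedge $e\in E$ is a subset of $V$ with $\#e\ge2$, and $w(e)>0$. For $x\in\mathbb R^N$, put

$$
f_e(x):=\max_{i,j\in e}|x_i-x_j|,\qquad \varphi(x):=\frac1p\sum_{e\in E}w(e)f_e(x)^p .
$$

The set-valued operator $\partial\varphi$ is the hypergraph $p$-Laplacian (see [9, 15]). In order to study an optimal control problem for it, Fukao, Ikeda and Uchida [7] introduced the *clique expansion*

$$
f_{e,q}(x):=\Big(\sum_{i,j\in e,\ i<j}|x_i-x_j|^q\Big)^{1/q},\qquad
\varphi_q(x):=\frac1p\sum_{e\in E}w(e)f_{e,q}(x)^p .
$$

For $p,q>1$, the function $\varphi_q$ is convex and of class $C^1$. With $\nu:=\max_e\binom{\#e}{2}$, we have

$$
f_e\le f_{e,q}\le\nu^{1/q}f_e. \tag{1.1}
$$

### 1.2. Setting of the Problem

Throughout this paper, **$G$ is connected, $p>1$, $q\ge2$, and the external force $h\in\mathbb R^N$ does not depend on time.**

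We divide $V$ into the free vertices $V_0=\{1,\dots,n\}$ and the controlled vertices $V_1=V\setminus V_0$, both nonempty. Let $H$ be the orthogonal projection onto the coordinates in $V_1$, and put $\mathbb A:=H\mathbb R^N$. For $b\in\mathbb A$, let $K_b:=\{x;\ Hx=b\}$, with indicator function $I_{K_b}$.

Fix $\xi\in\ker H$. For a control $a\in W^{1,2}_{\rm loc}([0,\infty);\mathbb A)$, the original problem and its approximation in [7] are

$$
x'+\partial\varphi(x)+\partial I_{K_{a(t)}}(x)\ni h,\qquad x(0)=\xi+a(0), \tag{P}
$$

$$
x'+D\varphi_q(x)+\frac1\lambda\,(Hx-a(t))=h,\qquad x(0)=\xi+a(0). \tag{P$^{q,\lambda}$}
$$

Both have unique solutions [6, 7], which we denote by $\Lambda(a)$ and $\Lambda^{q,\lambda}(a)$. We shall use the following special case of [7, Theorem 1].

**Proposition 1.** *Let $T<\infty$, $q_k\to\infty$, $\lambda_k\to0$, and $a^k\to a$ in $W^{1,2}(0,T;\mathbb A)$. Then $\Lambda^{q_k,\lambda_k}(a^k)\to\Lambda(a)$ uniformly on $[0,T]$.*

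The two equations differ over long horizons. In (P), a vertex whose value lies strictly between the extreme values of each of its hyperedges exchanges no heat. Hence (P) can have a continuum of stationary states and can remember past controls. In (P$^{q,\lambda}$), such a vertex still exchanges a small amount of heat. Our question is the following.

> How much of the memory of (P) does the clique expansion retain over a horizon $T$, and which optimal control problem does it approximate there?

### 1.3. Results and Related Work

Let $Z(b)$ be the set of stationary states of (P) for the constant control $b$. In Section 2, we show that the clique expansion selects a point $u(b)\in Z(b)$ and that $u$ satisfies the comparison principle. We then construct polytopes

$$
\{u(b)\}=C(\tfrac12,b)\subset C(r,b)\subset C(1,b)=Z(b),\qquad \tfrac12\le r\le1 .
$$

Our main result is Theorem 3 in Section 3. It concerns large $q$, small $\lambda$, and bounded controls which are slow in the sense of (3.1) and (3.2). Apart from an initial layer, $\Lambda^{q,\lambda}(a)$ is then uniformly close on $[0,\infty)$ to a solution of Moreau's sweeping process

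$$
y'+\partial I_{C(r_q(t),a(t))}(y)\ni0,\qquad r_q(t):=\max\{\tfrac12,(1+t)^{-1/q}\}.
$$

No relation between $q$ and $\lambda$ is required. In Section 4, we deduce the limits of states, optimal values and optimal controls when the controls vary on the time scale $T\to\infty$. The Appendix makes the limit explicit for $h=0$ and gives a bound on the memory for arbitrary controls when $p=2$.

The non-uniqueness of stationary states is known in semi-supervised learning. For $p=2$ and $h=0$, Zhang, Hu, Tang and Chan [16] describe the interval of possible values at each vertex. Lemma 1 and the case $r=1$ of Proposition 3 below are close to their analysis. Shi and Burger [14] restore uniqueness by changing the equation. Our selection of $u(b)$ follows the classical idea behind limits of best $\ell^q$ approximations [3], exponential penalties [2] and lexicographic Lipschitz extensions [11]. Its comparison principle needs a separate argument, since the lengths of the hyperedges depend on $b$.

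The closest dynamical results concern collapsing sandpiles. Evans, Feldman and Gariepy [5] described the $p$-Laplace flow from steep initial data as $p\to\infty$. Their scaling argument was extended to homogeneous operators in [1] and applied to graphs in [12]. In our problem the data destroy this scaling, some slopes never collapse, and the control moves the set of stationary states. For scalar play operators as limits of fast–slow systems, see [10]. The polyhedral Lyapunov function in Section 3 is in the spirit of the method of Dupuis and Ishii [4] for the Skorokhod problem.

## 2. Stationary States and Their Polytopes

### 2.1. Definition

Put $\Phi(x):=\varphi(x)-h\cdot x$ and $\Phi_q(x):=\varphi_q(x)-h\cdot x$. Then $Z(b)$ is the set of minimizers of $\Phi$ on $K_b$. By (1.1), we have $\Phi_q\ge\Phi$ and $\Phi_q\to\Phi$ locally uniformly. Joining each vertex to $V_1$ by a chain of hyperedges gives

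$$
\|x\|\le c\,\big(\varphi(x)^{1/p}+\|Hx\|\big). \tag{2.1}
$$

Hence $Z(b)$ is nonempty, compact and convex.

**Lemma 1.** *Each $f_e$ has a constant value $\ell_e(b)$ on $Z(b)$, and $h\cdot z$ has a constant value $\mu(b)$ there. If $z\in K_b$ and $f_e(z)\le\ell_e(b)$ for all $e$, then $h\cdot z\le\mu(b)$, and equality implies $z\in Z(b)$.*

*Proof.* On a segment joining two minimizers, $\Phi$ is constant, so each convex function $f_e^p$ is affine there. Since $f_e$ is convex and $t\mapsto t^p$ is increasing and strictly convex, $f_e$ takes the same value at both ends. Thus $\varphi$ and $h\cdot z$ are constant on $Z(b)$. The last assertion follows from $\Phi(z)\le\min_{K_b}\Phi+\mu(b)-h\cdot z$. ∎

An *arc* is a triple $\alpha=(e,i,j)$ with distinct $i,j\in e$. When $\alpha$ and $e$ occur in the same formula, $e$ is the hyperedge of $\alpha$. Put $\nabla_\alpha x:=x_i-x_j$. If $f_e(x)>0$, define the *slope* $s_\alpha(x):=\nabla_\alpha x/f_e(x)$.

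For $S\subset V$, let $\mathbf 1_S$ be its characteristic vector, and let $\operatorname{cut}(S)$ be the set of arcs with $i\in S$ and $j\notin S$. We say that $S$ *cuts* the hyperedges of these arcs.

Define

$$
F_q(x;v):=\sum_{\alpha;\ f_e(x)>0}w(e)f_{e,q}(x)^{p-q}(\nabla_\alpha x)_+^{q-1}(\nabla_\alpha v)_+ .
$$

Differentiating $\varphi_q$, we obtain

$$
D\varphi_q(x)\cdot v=F_q(x;v)-F_q(x;-v). \tag{2.2}
$$

Suppose that $v$ is not constant and that $f_e(x)>0$ whenever $f_e(v)>0$. We then put

$$
\sigma(x;v):=\max\{s_\alpha(x);\ \nabla_\alpha v>0\}.
$$

Since reversing an arc changes the sign of $\nabla_\alpha$,

$$
\sigma(x;v)+\sigma(x;-v)\ge0,\qquad
\max_\pm\sigma(x;\pm v)=\max\{|s_\alpha(x)|;\ \nabla_\alpha v\ne0\}. \tag{2.3}
$$

Moreover, $F_q$ is a finite sum of nonnegative terms, so (1.1) yields

$$
F_{q_k}(x^k;v)^{1/q_k}\to\sigma(x;v)_+\qquad\text{if } q_k\to\infty,\ x^k\to x. \tag{2.4}
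$$

Let $\mathcal D(b):=\{z-\tilde z;\ z,\tilde z\in Z(b),\ z\ne\tilde z\}$. Every $v\in\mathcal D(b)$ is nonconstant and satisfies $Hv=0$ and $h\cdot v=0$. Also, $f_e(v)>0$ implies $\ell_e(b)>0$. We call $u\in Z(b)$ *balanced* if

$$
\sigma(u;v)=\sigma(u;-v)\qquad\forall v\in\mathcal D(b). \tag{2.5}
$$

### 2.2. Selection and Comparison Principle

**Theorem 1.** *For each $b\in\mathbb A$, there is exactly one balanced point $u(b)\in Z(b)$. Minimizers of $\Phi_q$ on $K_b$ converge to $u(b)$ as $q\to\infty$.*

*Proof.* By (1.1) and (2.1), minimizers $u^q$ exist and are bounded, and each limit point $u$ as $q\to\infty$ belongs to $Z(b)$. For $v\in\mathcal D(b)$, we have $D\varphi_q(u^q)\cdot v=h\cdot v=0$. Thus (2.2) and (2.4) give $\sigma(u;v)_+=\sigma(u;-v)_+$. Together with the first inequality of (2.3), this proves (2.5).

Suppose that $u\neq\tilde u$ are both balanced, and put $v=u-\tilde u$. Their slopes have the same denominators $\ell_e(b)$. Hence

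$$
\sigma(\tilde u;v)<\sigma(u;v)=\sigma(u;-v)<\sigma(\tilde u;-v), \tag{2.6}
$$

which is a contradiction. ∎

**Theorem 2.** *For all $b,\tilde b\in\mathbb A$,*

$$
\max_{i\in V}\big(u_i(b)-u_i(\tilde b)\big)=\max_{j\in V_1}(b_j-\tilde b_j).
$$

*In particular, $u$ is order preserving and nonexpansive in the maximum norm.*

*Proof.* Write $u=u(b)$ and $\tilde u=u(\tilde b)$. Let $\kappa=\max_i(u_i-\tilde u_i)$, and let $S$ be the set where this maximum is attained. We assume $S\subset V_0$ and derive a contradiction.

For any $x,y$, the numbers $f_e(x\vee y)$ and $f_e(x\wedge y)$ are at most $\max\{f_e(x),f_e(y)\}$, and their sum is at most $f_e(x)+f_e(y)$. Since $t^p$ is convex and increasing, it follows that

$$
\varphi(x\vee y)+\varphi(x\wedge y)\le\varphi(x)+\varphi(y).
$$

Take $x=u$ and $y=\tilde u+(\kappa-\theta)\mathbf 1_V$ with small $\theta>0$. As $\varphi$ is invariant under addition of constants,

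$$
\Phi(u-\theta\mathbf 1_S)+\Phi(\tilde u+\theta\mathbf 1_S)\le\Phi(u)+\Phi(\tilde u).
$$

Consequently,

$$
u-\theta\mathbf 1_S\in Z(b),\qquad \tilde u+\theta\mathbf 1_S\in Z(\tilde b)\qquad\text{for all small }\theta\ge0. \tag{2.7}
$$

Let $e$ be cut by $S$. Denote the oscillations of $u$ on $e\cap S$ and $e\setminus S$ by $A$ and $B$. Put $f=f_e(u)$ and

$$
P:=\max_{e\cap S}u-\min_{e\setminus S}u,\qquad Q:=\max_{e\setminus S}u-\min_{e\cap S}u .
$$

Then $P+Q=A+B$ and

$$
f_e(u+\theta\mathbf 1_S)=\max\{A,\ B,\ P+\theta,\ Q-\theta\}.
$$

By (2.7) and Lemma 1, this function of $\theta$ is constant on an interval with endpoint $0$. Hence $f=\max\{A,B\}>0$. Since $P,Q\le f$, at least one of the following holds:

$$
\text{(I)}\quad f=A\ \text{ and }\ P,Q\le A;\qquad\quad
\text{(II)}\quad f=P+Q-A\ \text{ and }\ P,Q\ge A .
$$

The same is true for $\tilde u$, whose quantities we mark by a tilde.

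The definition of $S$ gives $\tilde A=A$, $\tilde P<P$ and $Q<\tilde Q$. These inequalities exclude that one of $u,\tilde u$ satisfies (I) and the other satisfies (II). In case (I), $f=\tilde f$. In case (II),

$$
\begin{aligned}
P\tilde f-\tilde Pf&=P(\tilde Q-A)-\tilde P(Q-A)>0,\\
\tilde Qf-Q\tilde f&=\tilde Q(P-A)-Q(\tilde P-A)>0 .
\end{aligned}
$$

In both cases, $\tilde P/\tilde f<P/f$ and $Q/f<\tilde Q/\tilde f$.

Taking maxima over $e$, we obtain the two strict inequalities of (2.6) with $v=\mathbf 1_S$. By (2.7), both $u$ and $\tilde u$ satisfy the identity (2.5) for this $v$. This is a contradiction. ∎

**Remark 1.** The energy $\varphi_q$ need not be submodular. For a single hyperedge with four vertices and weight one, we have at $x=(-1,-\tau,\tau,1)$

$$
\partial_2\partial_3\varphi_q=f_{e,q}^{\,p-2q}\big[(q-p)g^2-(q-1)f_{e,q}^{\,q}(2\tau)^{q-2}\big],
$$

where $g=(1+\tau)^{q-1}-(1-\tau)^{q-1}+(2\tau)^{q-1}$. This is positive for $q>\max\{p,4\}$ and small $\tau>0$. Thus we cannot use a comparison principle for (P$^{q,\lambda}$).

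### 2.3. Basic Properties of the Polytopes

For $1/2\le r\le1$, we define

$$
C(r,b):=\big\{z\in K_b;\ \ h\cdot z\ge\mu(b),\ \ \nabla_\alpha z\le\max\{r\ell_e(b),\nabla_\alpha u(b)\}\ \ \forall\alpha\big\}. \tag{2.8}
$$

By Lemma 1, $u(b)\in C(r,b)\subset Z(b)$. We call an arc *steep* for $(r,b)$ if $|\nabla_\alpha u(b)|\ge r\ell_e(b)$.

**Lemma 2.**

*(i) If $z\in C(r,b)$ and $\alpha$ is steep, then $\nabla_\alpha z=\nabla_\alpha u(b)$.*

*(ii) $C(1,b)=Z(b)$ and $C(\frac12,b)=\{u(b)\}$.*

*(iii) For each $R>0$, there is $L>0$ such that the Hausdorff distance satisfies*

$$
d_H\big(C(r,b),C(\tilde r,\tilde b)\big)\le L\big(|r-\tilde r|+\|b-\tilde b\|\big)\qquad\text{if }\|b\|,\|\tilde b\|\le R .
$$

*Proof.* (i) Put $u=u(b)$ and $v=z-u$. Suppose that $\nabla_\alpha v\ne0$ on a steep arc. By (2.3) and (2.5), there is an arc $\beta$ with $\nabla_\beta v>0$ and $s_\beta(u)\ge r$. This violates the constraint for $\beta$ in (2.8).

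(ii) The first identity follows from Lemma 1. Let $r=1/2$. If $\ell_e(b)=0$, all arcs of $e$ are steep. Otherwise, the maximum points of $u|_e$ are joined to its minimum points by steep arcs, and every other vertex of $e$ is joined to one of these points by a steep arc. By (i), $z-u$ is constant on each hyperedge, and hence it vanishes.

(iii) By Theorem 2, $u(b)$, $\ell_e(b)=f_e(u(b))$ and $\mu(b)=h\cdot u(b)$ are Lipschitz continuous. Thus (2.8) is a feasible system of linear inequalities with a fixed matrix and a locally Lipschitz right-hand side. Hoffman's theorem [8] bounds the distance to the solution set of a feasible system by the largest violation of a constraint, times a constant depending only on the matrix. This gives (iii). ∎

Let $(r,a)$ be a locally absolutely continuous input with values in $[\frac12,1]\times\{\|b\|\le R\}$. The *sweeping process* for this input is

$$
y(t)\in C(r(t),a(t)),\qquad y'(t)\cdot(z-y(t))\ge0\quad\forall z\in C(r(t),a(t)),\ \text{ a.e. }t. \tag{2.9}
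$$

Moreau's theorem [13] applies to closed convex sets which move absolutely continuously in the Hausdorff distance. For each initial point in the initial set, it gives a unique absolutely continuous solution, whose speed is at most that of the set. In our case,

$$
\|y'\|\le L(|r'|+\|a'\|)\quad\text{a.e.} \tag{2.10}
$$

The process is invariant under nondecreasing Lipschitz changes of time. Let $\tilde y$ be a solution for another input $(\tilde r,\tilde a)$. Testing each inequality with the projection of the other solution gives

$$
\frac12\frac d{dt}\|y-\tilde y\|^2\le L\big(\|y'\|+\|\tilde y'\|\big)\big(|r-\tilde r|+\|a-\tilde a\|\big). \tag{2.11}
$$

## 3. Approximation Uniform in Time

We fix $R>0$. Constants may depend on $G,V_1,p,h,\xi$ and $R$. For small $\eta>0$, we consider parameters and controls satisfying

$$
q\ge\frac1\eta,\qquad 0<\lambda\le\eta,\qquad \sup_{t\ge0}\|a(t)\|\le R,\qquad\int_0^\infty\|a'\|^2dt\le\eta . \tag{3.1}
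$$

### 3.1. Initial Layer

**Lemma 3.** *For every $\delta>0$, there are $\eta,t_0>0$ such that (3.1) implies*

$$
\operatorname{dist}\big(\Lambda^{q,\lambda}(a)(t),Z(a(t))\big)\le\delta\qquad\forall t\ge t_0 .
$$

*Proof.* Put $\Psi_b(x):=\Phi_q(x)+\|Hx-b\|^2/(2\lambda)$, and let $z$ be the projection of $x$ onto $Z(b)$. We claim that, for some $c>0$,

$$
\Psi_b(x)-\Psi_b(z)\ge c\|x-z\|
$$

whenever $q\ge1/c$, $\lambda\le c$, $\|b\|\le R$ and $\|x-z\|\ge\delta/2$.

By convexity, it suffices to treat $\|x-z\|=\delta/2$. If the claim fails for $c_k\to0$, a subsequence of counterexamples converges to some $(b,x,z)$. By Lemma 2, $z\in Z(b)$ and $\operatorname{dist}(x,Z(b))=\delta/2$. On the other hand, the failure of the inequality forces $Hx=b$ and $\Phi(x)\le\Phi(z)$. Thus $x\in Z(b)$, a contradiction.

Now let $x=\Lambda^{q,\lambda}(a)$, so that $x'=-D\Psi_{a(t)}(x)$. The function $\rho(t):=\operatorname{dist}(x(t),Z(a(t)))$ is locally absolutely continuous. By Lemma 2(iii), convexity and the claim, we have a.e. on $\{\rho>\delta/2\}$

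$$
\rho'\le\frac{x'\cdot(x-z)}{\rho}+L\|a'\|\le-c+L\|a'\|\le-\frac c2+\frac{L^2}{2c}\|a'\|^2 .
$$

Hence $\rho(t)\le\max\{\delta/2,\rho(0)-ct/2\}+L^2\eta/(2c)$. Since $\rho(0)$ is uniformly bounded, the assertion follows. ∎

Let $X_b:=\Lambda(b)$ denote the solution of (P) for the constant control $b$.

**Lemma 4.**

*(i) As $t\to\infty$, $X_b(t)$ converges to a point $X_b(\infty)\in Z(b)$, uniformly for $\|b\|\le R$. The map $b\mapsto X_b(\infty)$ is continuous.*

*(ii) For all $\delta,t_0>0$, there is $\eta>0$ such that (3.1) implies $\|\Lambda^{q,\lambda}(a)-X_{a(0)}\|\le\delta$ on $[0,t_0]$.*

*Proof.* The map $b\mapsto X_b\in C([0,t_0];\mathbb R^N)$ is continuous. Indeed, if $b^k\to b$, choose $q_k\to\infty$ and $\lambda_k\to0$ such that $\Lambda^{q_k,\lambda_k}(b^k)$ is within $1/k$ of $X_{b^k}$, and apply Proposition 1.

(i) By Lemma 3 and Proposition 1, $\operatorname{dist}(X_b(t),Z(b))\to0$ uniformly in $b$. The gradient flow of $\Phi+I_{K_b}$ is nonexpansive and fixes each point of $Z(b)$. Therefore

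$$
\|X_b(s)-X_b(t)\|\le2\operatorname{dist}(X_b(t),Z(b))\qquad(s\ge t).
$$

This gives uniform convergence, and the continuity of the limit follows.

(ii) Suppose that there are counterexamples $a^k$ with $\eta_k\to0$. We may assume $a^k(0)\to b$, and then $a^k\to b$ in $W^{1,2}(0,t_0;\mathbb A)$. Both functions under comparison converge uniformly to $X_b$, a contradiction. ∎

### 3.2. Heat Flux through a Cut

The next lemma replaces the missing comparison principle. It concerns a set $S$ on which $x-y$ is larger than elsewhere. Either the heat of $x$ leaves $S$ much faster than $r^q$, or almost no heat enters $S$ and $y$ is free to rise on $S$.

**Lemma 5.** *For every $\delta\in(0,1)$, there is $\theta\in(0,\delta)$ with the following property. Assume that*

$$
q\ge1/\theta,\quad \|b\|\le R,\quad r\in[\tfrac12,1],\quad y\in C(r,b),\quad \operatorname{dist}(x,Z(b))\le\theta .
$$

*Let $\emptyset\ne S\subset V_0$ satisfy $\nabla_\alpha(x-y)\ge\delta$ for all $\alpha\in\operatorname{cut}(S)$. Then $\mathcal F:=\mathbf 1_S\cdot(D\varphi_q(x)-h)$ satisfies at least one of*

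*(a) $\mathcal F\ge(1+\theta)^qr^q$;*

*(b) $\mathcal F\ge-(1-\theta)^qr^q$ and $y+\theta\mathbf 1_S\in C(r,b)$.*

*Proof.* Suppose that there are counterexamples with $\theta_k\to0$. Passing to a subsequence, we may assume that $S$ is fixed and $(r_k,b^k,x^k,y^k)\to(r,b,x,y)$. By Lemma 2, $x\in Z(b)$ and $y\in C(r,b)$. For $\alpha\in\operatorname{cut}(S)$,

$$
-\ell_e(b)\le\nabla_\alpha y\le\nabla_\alpha x-\delta\le\ell_e(b)-\delta .
$$

Thus both $y+\delta\mathbf 1_S$ and $x-\delta\mathbf 1_S$ satisfy $f_e\le\ell_e(b)$ for every $e$. Lemma 1 gives

$$
h\cdot\mathbf 1_S=0,\qquad\delta\mathbf 1_S\in\mathcal D(b).
$$

Write $u=u(b)$ and $\sigma_\pm(z)=\sigma(z;\pm\mathbf 1_S)$. Then

$$
\sigma_+(x)>\sigma_+(y),\qquad\sigma_-(x)<\sigma_-(y),\qquad\sigma_+(u)=\sigma_-(u),
$$

and $\mathcal F_k=F_{q_k}(x^k;\mathbf 1_S)-F_{q_k}(x^k;-\mathbf 1_S)$ by (2.2).

*Case 1: $\sigma_-(y)>r$ or $\sigma_+(y)\ge r$.* We first show that $\sigma_+(y)\ge\max\{r,\sigma_-(y)\}$. This is clear if $\sigma_-(y)\le r$. If $\sigma_-(y)>r$, then (2.8) yields

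$$
r<\sigma_-(y)\le\sigma_-(u)=\sigma_+(u).
$$

An arc attaining $\sigma_+(u)$ is therefore steep, and Lemma 2(i) gives $\sigma_+(y)\ge\sigma_+(u)$, as required.

It follows that $\sigma_+(x)>\max\{r,\sigma_-(x)\}$. By (2.4), $\mathcal F_k$ is eventually positive and $\mathcal F_k^{1/q_k}\to\sigma_+(x)>r$. Hence (a) holds for large $k$.

*Case 2: $\sigma_-(y)\le r$ and $\sigma_+(y)<r$.* Now $\sigma_-(x)<r$, so (2.4) gives the inequality in (b) for large $k$. Moreover, for large $k$,

$$
\nabla_\alpha y^k+\theta_k\le r_k\ell_e(b^k)\qquad\forall\alpha\in\operatorname{cut}(S).
$$

Adding $\theta_k\mathbf 1_S$ to $y^k$ increases no other $\nabla_\alpha y^k$ and does not change $h\cdot y^k$. Thus $y^k+\theta_k\mathbf 1_S\in C(r_k,b^k)$, and (b) holds.

Both cases contradict the choice of the sequence. ∎

### 3.3. Convergence to the Sweeping Process

Put $\tau_q(t):=\min\{1+t,2^q\}$, so that $r_q(t)=\tau_q(t)^{-1/q}$.

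**Theorem 3.** *Let $G$ be connected, $p>1$ and $h$ constant. For all $R,\varepsilon>0$, there is $\eta>0$ with the following property. Assume (3.1) and*

$$
\int_0^\infty\tau_q(t)\|a'(t)\|^2dt\le(1+\eta)^q . \tag{3.2}
$$

*Put $X=X_{a(0)}$, and let $y$ solve (2.9) for the input $(r_q,a)$ with $y(0)=X(\infty)$. Then*

$$
\sup_{t\ge0}\big\|\Lambda^{q,\lambda}(a)(t)-y(t)-\big(X(t)-X(\infty)\big)\big\|\le\varepsilon . \tag{3.3}
$$

*Proof.* Write $x=\Lambda^{q,\lambda}(a)$ and $d=x-y$. Fix $\delta\in(0,1)$, and take $\theta$ from Lemma 5. By Lemmas 3 and 4(i), there is $t_0$ such that, for small $\eta$,

$$
\operatorname{dist}(x(t),Z(a(t)))\le\theta,\qquad\|X(t)-X(\infty)\|\le\delta\qquad(t\ge t_0). \tag{3.4}
$$

On $[0,t_0]$, (2.10) gives $\|y-X(\infty)\|\le L(1-r_q(t_0)+\sqrt{\eta t_0})$. After decreasing $\eta$, this bound is at most $\delta$, and $\|x-X\|\le\delta$ on $[0,t_0]$ by Lemma 4(ii). Hence the error in (3.3) is at most $2\delta$ on $[0,t_0]$, and $\|d(t_0)\|\le3\delta$.

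For $t\ge t_0$, define

$$
W(t):=\max_{S\subset V_0}\Big\{\mathbf 1_S\cdot d(t)-\delta\sum_{l=1}^{\#S}(n+2-l)\Big\}.
$$

This function is locally absolutely continuous, and $W(t_0)\le3n\delta$. For a.e. $t$, we have $W'=\mathbf 1_S\cdot d'$ for any maximizing set $S$. If $S=\emptyset$, then $W'=0$.

Suppose that $k:=\#S\ge1$. Removing one vertex from $S$, or adding one to it, shows that

$$
d_i\ge(n+2-k)\delta\quad(i\in S),\qquad d_j\le(n+1-k)\delta\quad(j\in V_0\setminus S).
$$

The second inequality also holds for $j\in V_1$, because $|d_j|\le\theta<\delta$ by (3.4). Thus Lemma 5 applies with $r=r_q(t)$ and $b=a(t)$. The penalty term vanishes on $V_0$, so

$$
W'=-\mathcal F-\mathbf 1_S\cdot y' .
$$

In case (a), we use (2.10) and $|r_q'|\le1/(q\tau_q)$. For $q\ge2\sqrt nL$, Young's inequality yields

$$
W'\le-\frac{(1+\theta)^q}{2\tau_q}+\sqrt nL\|a'\|\le\frac{nL^2\tau_q\|a'\|^2}{2(1+\theta)^q}.
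$$

In case (b), the set $C(r_q(t),a(t))$ has more than one point, so $1+t<2^q$ by Lemma 2(ii). Taking $z=y+\theta\mathbf 1_S$ in (2.9), we get $\mathbf 1_S\cdot y'\ge0$. Therefore

$$
W'\le\frac{(1-\theta)^q}{1+t}.
$$

Integrating these bounds and using (3.2), we obtain

$$
W(t)\le3n\delta+\frac{nL^2}2\Big(\frac{1+\eta}{1+\theta}\Big)^q+(1-\theta)^q\,q\log2\qquad\forall t\ge t_0 .
$$

If $\eta\le\theta/2$ is small enough, the last two terms sum to at most $\delta$ for every $q\ge1/\eta$. Taking $S=\{i\}$ in the definition of $W$ gives $d_i\le(4n+2)\delta$ for $i\in V_0$. For $i\in V_1$, this bound follows from (3.4).

Replacing $(h,\xi,a)$ by $(-h,-\xi,-a)$ changes the signs of $x$, $X$, $u$, $C$ and $y$. The same argument therefore bounds $-d_i$. For $t\ge t_0$, the error in (3.3) is thus at most $(\sqrt N(4n+2)+1)\delta$. Since $\delta$ is arbitrary, the theorem follows. ∎

**Remark 2.** The admissible controls in [7] satisfy $\int_0^T\|a'\|^2dt\le M$. If such a control is bounded by $R$ and extended by a constant after $T$, the conditions on $a$ hold when $M\le\eta$ and $M(1+T)\le(1+\eta)^q$. The total variation of $a$ may therefore be exponentially large in $q$. The theorem gives no rate of convergence, since $\eta$ is obtained by compactness.

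## 4. Hysteresis and Optimal Control over Long Horizons

Let $Y_b(r)$ be the state reached from $X_b(\infty)$ by (2.9) when the control stays at $b$ and the first input decreases from $1$ to $r$. For $g\in W^{1,2}(0,1;\mathbb A)$, let $\Gamma_r(g)$ be the solution of (2.9) for the input $(r,g)$, with $r$ constant and initial value $Y_{g(0)}(r)$.

The operator $\Gamma_r$ is causal and rate independent, that is, a hysteresis operator. By Lemma 2, $\Gamma_1$ is the sweeping process of $Z(g(s))$, whereas

$$
\Gamma_{1/2}(g)(s)=u(g(s))
$$

has no memory. Put $g_T(t):=g(\min\{t/T,1\})$. We consider sequences of parameters such that

$$
q\to\infty,\qquad T\to\infty,\qquad\lambda\to0,\qquad r_q(T)\to r\in[\tfrac12,1]. \tag{4.1}
$$

Here $r=1$ is equivalent to $\log T=o(q)$, and $T\ge2^q$ implies $r=1/2$.

**Theorem 4.** *Assume (4.1). Let $\mathscr B$ be bounded in $W^{1,2}(0,1;\mathbb A)$, and let $0<s_1<1$. Then*

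$$
\Lambda^{q,\lambda}(g_T)(Ts)\to\Gamma_r(g)(s),\qquad\Lambda(g_T)(Ts)\to\Gamma_1(g)(s),
$$

*uniformly for $g\in\mathscr B$ and $s\in[s_1,1]$. Both families are eventually uniformly bounded for $g\in\mathscr B$ and $s\in[0,1]$.*

*Proof.* For $T\ge1$, we have

$$
\int_0^\infty\|g_T'\|^2dt=\frac1T\|g'\|_{L^2}^2,\qquad\int_0^\infty\tau_q\|g_T'\|^2dt\le2\|g'\|_{L^2}^2 .
$$

Hence, for every $\varepsilon$, Theorem 3 eventually applies to all $g\in\mathscr B$. This gives the boundedness. By Lemma 4(i), it suffices to prove the first limit for the sweeping process $y$ of that theorem.

By (2.10), all processes below have uniformly bounded variation. Fix $s_0\in(0,s_1]$. On $[0,s_0T]$, compare $y$ with $Y_{g(0)}(r_q(t))$. Their inputs differ by at most $c\sqrt{s_0}$, so (2.11) gives

$$
\|y(s_0T)-Y_{g(0)}(r_q(s_0T))\|\le c\,s_0^{1/4}.
$$

On $[s_0T,T]$, we have $1\le r_q(t)/r_q(T)\le s_0^{-1/q}$, so $r_q(t)\to r$ uniformly there. Moreover, (2.10) shows that $Y_{g(0)}$ is $L$-Lipschitz and that

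$$
\|\Gamma_r(g)(s_0)-Y_{g(0)}(r)\|\le c\sqrt{s_0}.
$$

A second use of (2.11), now on $[s_0T,T]$, yields

$$
\limsup\ \sup_{g\in\mathscr B}\ \sup_{s_1\le s\le1}\|y(Ts)-\Gamma_r(g)(s)\|\le c\,s_0^{1/4}.
$$

Letting $s_0\to0$ proves the first limit.

For (P), take any $T_k\to\infty$ and $g^k\in\mathscr B$. By Proposition 1, we can choose $q_k\ge T_k$ and $\lambda_k\le1/k$ such that the solutions of (P) and (P$^{q_k,\lambda_k}$) for $g^k_{T_k}$ differ by at most $1/k$ on $[0,T_k]$. Since $r_{q_k}(T_k)\to1$, the assertions for (P) follow from the first part. ∎

Fix $M>0$, a target $x_*\in L^2(0,1;\mathbb R^N)$, and $z_*\in\mathbb R^N$. Let

$$
\mathscr U:=\Big\{g\in W^{1,2}(0,1;\mathbb A);\ \int_0^1\|g'\|^2ds\le M\Big\}.
$$

The controls $g_T$ with $g\in\mathscr U$ form the admissible set of [7] with parameter $M/T$. Put

$$
\mathcal J(x,g):=\frac12\int_0^1\big(\|x(s)-x_*(s)\|^2+\|g(s)\|^2\big)ds .
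$$

The cost functions of [7] for the target $x_*(t/T)$, divided by $T$, are

$$
\begin{aligned}
J_T(g)&:=\mathcal J\big(\Lambda(g_T)(T\,\cdot),g\big),\\
J_T^{q,\lambda}(g)&:=\mathcal J\big(\Lambda^{q,\lambda}(g_T)(T\,\cdot),g\big)+\frac\lambda{2T}\big(\|\Lambda^{q,\lambda}(g_T)(T)-z_*\|^2+\|g(0)\|^2\big).
\end{aligned}
$$

Both attain their minima on $\mathscr U$ [7, Proposition 2 and Theorem 2]. We also define $j_r(g):=\mathcal J(\Gamma_r(g),g)$.

**Theorem 5.** *Under (4.1),*

$$
\min_{\mathscr U}J_T^{q,\lambda}\to\min_{\mathscr U}j_r,\qquad\min_{\mathscr U}J_T\to\min_{\mathscr U}j_1 .
$$

*Any sequence of minimizers of $J_T^{q,\lambda}$ is relatively compact in $C([0,1];\mathbb A)$, and each of its limit points minimizes $j_r$. The same holds for $J_T$ and $j_1$.*

*Proof.* By Theorem 4, the costs of $g=0$ are bounded. Each cost dominates $\frac12\|g\|_{L^2}^2$. We may therefore restrict all the minimization problems to one set $\mathscr B=\{g\in\mathscr U;\ \|g\|_{L^2}\le c\}$. This set is bounded in $W^{1,2}$ and compact in the uniform topology.

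By Lemma 4(i), (2.10) and (2.11), the map $b\mapsto Y_b(r)$ is continuous. The same two estimates then show that $\Gamma_r$, and hence $j_r$, is continuous on $\mathscr B$. By Theorem 4, $J_T^{q,\lambda}\to j_r$ and $J_T\to j_1$ uniformly on $\mathscr B$. The assertions follow. ∎

We finally solve the limit problem in an example.

**Proposition 2.** *Let $V=\{1,2,3\}$, $E=\{V\}$, $V_0=\{1\}$, $h=0$, $\xi=(1,0,0)$ and $x_*\equiv(1,2,0)$. For $r\in[\frac12,1]$, put*

$$
\kappa:=\frac{1-r}{r^2+(1-r)^2+2}.
$$

*Then $\min_{\mathscr U}j_r=1+(1-r)\kappa$, and the unique minimizer is the constant control $(0,\,1+r\kappa,\,(1-r)\kappa)$.*

*Proof.* Here $\ell_e(b)=|b_2-b_3|$ and $u_1(b)=(b_2+b_3)/2$. The set $C(r,b)$ is given by

$$
\Big|z_1-\frac{b_2+b_3}2\Big|\le\Big(r-\frac12\Big)|b_2-b_3| .
$$

With $y=\Gamma_r(g)$, we have

$$
j_r(g)=1+\int_0^1\Big((g_2-1)^2+g_3^2+\frac12(1-y_1)^2\Big)ds .
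$$

Where $g_2<g_3$, the integrand exceeds $1/2>(1-r)\kappa$. Where $g_2\ge g_3$, the constraint $y_1\le rg_2+(1-r)g_3$ gives

$$
1-r\le r(g_2-1)+(1-r)g_3+(1-y_1).
$$

By the Cauchy–Schwarz inequality, the integrand is then at least $(1-r)\kappa$. Equality holds exactly when $(g_2-1,\,g_3,\,1-y_1)=\kappa\,(r,\,1-r,\,2)$.

For the stated constant control, the initial state is stationary for (P). As the first input decreases from $1$ to $r$, the upper endpoint of the interval for $z_1$ decreases to $1-2\kappa\le1$. Hence $y_1\equiv1-2\kappa$, and equality is attained. ∎

**Corollary 1.** *Let $q,T\to\infty$ and $\lambda\to0$. If $\log T=o(q)$, then*

$$
\min_{\mathscr U}J_T^{q,\lambda}-\min_{\mathscr U}J_T\to0
$$

*for all data satisfying our standing assumptions. If $\log T=o(q)$ fails, this convergence fails for the data of Proposition 2.*

*Proof.* In the first case, Theorem 5 applies with $r=1$. In the second, a subsequence satisfies (4.1) with $r<1$, and the difference tends to $(1-r)\kappa>0$ along it. ∎

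## Appendix. Further Properties of the Memory

We first describe the limit when there is no external force. Consider the graph on $V$ formed by the steep arcs for $(r,b)$. We call a connected component of this graph *loose* if it contains no controlled vertex.

**Proposition 3.** *Let $h=0$ and $u=u(b)$. Then $z\in C(r,b)$ if and only if $z=u$ outside the loose components and, on each loose component $S$, $z$ equals a constant in*

$$
\bigcap_{e\text{ cut by }S}\Big[\max_eu-r\ell_e(b),\ \min_eu+r\ell_e(b)\Big]. \tag{A.1}
$$

*Consequently, each coordinate $y_i$ of a solution of (2.9) solves the scalar sweeping process (the generalized play) for the interval $\{z_i;\ z\in C(r(t),a(t))\}$.*

*Proof.* Let $\ell_e(b)>0$. The extremal points of $u|_e$ and the endpoints of all steep arcs of $e$ lie in one component $S$. Suppose that $S$ is loose, and multiply the entries of $u$ on $S$ by $1-\theta$ with small $\theta>0$. The arcs in $\operatorname{cut}(S)$ are not steep, so no hyperedge increases its oscillation, while $f_e$ strictly decreases. This contradicts the minimality of $\varphi(u)$.

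Thus every steep arc inside a loose component belongs to a hyperedge with $\ell_e(b)=0$, and $u$ is constant on each loose component. By Lemma 2(i), every $z\in C(r,b)$ is constant on these components and equals $u$ elsewhere. The constraints for the arcs between a loose component and the extremal points of $u|_e$ give (A.1).

Conversely, let $z$ have the stated form. If $\ell_e(b)>0$, the values of $z|_e$ lie between $\min_eu$ and $\max_eu$. Hence (A.1) gives $|\nabla_\alpha z|\le r\ell_e(b)$ on each arc entering or leaving a loose component. On the other arcs, $\nabla_\alpha z=\nabla_\alpha u$. Thus $z\in C(r,b)$.

Finally, $y_i'=y_j'$ a.e. on $\{y_i=y_j\}$. If $i$ belongs to a loose component $S$ at time $t$, we test (2.9) with $y+(c-y_i)\mathbf 1_S$, where $c$ lies in (A.1). This gives $y_i'(c-y_i)\ge0$. For any other vertex, the interval is a single point. ∎

**Remark 3.** For $h\ne0$, the constraints can be coupled. Take $E=\{\{1,2,3\},\{3,4,5\}\}$, $w\equiv1$, $V_1=\{4,5\}$ and $h=(1,-1,0,0,0)$. Then $C(r,b)$ is the parallelogram

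$$
z_1-z_2=1,\qquad\Big|z_3-\frac{z_1+z_2}2\Big|\le r-\frac12,\qquad\Big|z_3-\frac{b_4+b_5}2\Big|\le\Big(r-\frac12\Big)|b_4-b_5| .
$$

For $p=2$, the time scale $2^q$ bounds the memory without any slowness assumption.

**Proposition 4.** *Let $p=2$, $q\ge2$ and $0<\lambda\le1$. There is $c>0$, depending only on $G$ and $V_1$, such that any two solutions $x,\tilde x$ of the equation in (P$^{q,\lambda}$) with the same control satisfy*

$$
\|x(t)-\tilde x(t)\|\le\exp(-c\,2^{-q}t)\,\|x(0)-\tilde x(0)\| .
$$

*Proof.* On $\{f_e>0\}$, the Hessian of $\frac12f_{e,q}^2$ is homogeneous of degree zero, so we evaluate it at $f_{e,q}(x)=1$. Write $x_{ij}=x_i-x_j$ and $v_{ij}=v_i-v_j$, and sum over the pairs in $e$. By the Cauchy–Schwarz inequality, its quadratic form satisfies

$$
(q-1)\sum|x_{ij}|^{q-2}v_{ij}^2-(q-2)\Big(\sum|x_{ij}|^{q-2}x_{ij}v_{ij}\Big)^2\ge\sum|x_{ij}|^{q-2}v_{ij}^2 .
$$

Any two vertices of $e$ are joined by a path of at most three pairs with $|x_{ij}|\ge f_e(x)/2\ge\nu^{-1/q}/2$. The last sum is therefore at least $\nu^{-1}2^{-q}f_e(v)^2$.

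If $f_e(v)>0$, a line with direction $v$ meets $\{f_e=0\}$ at most once. Integrating along the segment from $\tilde x$ to $x$, with $v=x-\tilde x$, we obtain

$$
\frac12\frac d{dt}\|v\|^2\le-\frac{2^{1-q}}{\nu}\varphi(v)-\|Hv\|^2 .
$$

By (2.1), the right-hand side is at most $-c\,2^{-q}\|v\|^2$. ∎

## References

[1] Ph. Bénilan; L. C. Evans; R. F. Gariepy, On some singular limits of homogeneous semigroups, J. Evol. Equ. 3 (2003), 203–214.

[2] R. Cominetti; J. San Martín, Asymptotic analysis of the exponential penalty trajectory in linear programming, Math. Programming 67 (1994), 169–187.

[3] J. Descloux, Approximations in $L^p$ and Chebyshev approximations, J. Soc. Indust. Appl. Math. 11 (1963), 1017–1026.

[4] P. Dupuis; H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, Stochastics Stochastics Rep. 35 (1991), 31–62.

[5] L. C. Evans; M. Feldman; R. F. Gariepy, Fast/slow diffusion and collapsing sandpiles, J. Differential Equations 137 (1997), 166–209.

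[6] T. Fukao; M. Ikeda; S. Uchida, Heat equation on the hypergraph containing vertices with given data, J. Math. Anal. Appl. 540 (2024), 128675.

[7] T. Fukao; M. Ikeda; S. Uchida, Optimal control problem of evolution equation governed by hypergraph Laplacian, arXiv:2409.00370.

[8] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Research Nat. Bur. Standards 49 (1952), 263–265.

[9] M. Ikeda; S. Uchida, Nonlinear evolution equation associated with hypergraph Laplacian, Math. Methods Appl. Sci. 46 (2023), 9463–9476.

[10] C. Kuehn; C. Münch, Generalized play hysteresis operators in limits of fast-slow systems, SIAM J. Appl. Dyn. Syst. 16 (2017), 1650–1685.

[11] R. Kyng; A. Rao; S. Sachdeva; D. A. Spielman, Algorithms for Lipschitz learning on graphs, Proc. 28th Conf. Learning Theory, PMLR 40 (2015).

[12] J. M. Mazón; J. Toledo, Two models for sandpile growth in weighted graphs, arXiv:2403.02900.

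[13] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977), 347–374.

[14] K. Shi; M. Burger, Hypergraph $p$-Laplacian equations for data interpolation and semi-supervised learning, arXiv:2411.12601.

[15] Y. Yoshida, Cheeger inequalities for submodular transformations, Proc. ACM-SIAM Sympos. Discrete Algorithms (2019), 2582–2601.

[16] C. Zhang; S. Hu; Z. G. Tang; T.-H. H. Chan, Re-revisiting learning on hypergraphs: confidence interval and subgradient method, Proc. 34th Int. Conf. Machine Learning, PMLR 70 (2017).
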